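\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\He}{\mathsf H}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\bfseries Rounding thresholds for the Poisson limit\\
of the Chinese restaurant process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\subsection*{Abstract}
Galganov and Ilienko proved that, for fixed $N$, the composition of the blocks
of size at most $N$ in the Chinese restaurant process has a Poisson scaling
limit. We let $N=o(n)$ grow and ask when the blocks of size at most $N$ at
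time $n$, together with all later blocks, can be recovered from this limit by
moving each of their first $N+1$ elements by at most $D\ge1$. This is possible
with high probability if $D\gg N^{3/2}/n$. If $D\ll N^{3/2}/n$, it is
impossible, even from any other Poisson measure. Thus rounding up or down has
the threshold $N=n^{2/3}$. For rules that know the growth rates of the blocks
but see only a bounded time ahead, the threshold is $n^{7/11}$. For each fixed
$D\ge1$ we find the threshold exponent of such rules. It is a step function of
$D$ with values $\frac7{11},\frac{15}{23},\frac{31}{47},\ldots$, all smaller
than $\frac23$.

\section{Introduction}

In the Chinese restaurant process (CRP) with parameter $\theta>0$, the
positive integers arrive one at a time. Each opens a new block with weight
$\theta$ or enters an old block with weight equal to its size
\cite[Chapter 3]{P06}. After $n$ steps, the numbers of blocks of sizes
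$1,\ldots,N$ are within total variation distance $O(N/n)$ of independent
Poisson variables \cite{ABT92}. The evolution of these counts was described
through queues in \cite{GS23}. For occupancy schemes, Poisson limits for the
times at which blocks reach a given size appear in \cite{DGM24}. For the
two-parameter CRP with $\alpha\in(0,1)$, the dynamics of counts of a growing
size were found in \cite{GW26}.

Galganov and Ilienko \cite{GI25}, continuing \cite{GI24}, passed from counts
to composition. They record the first $N+1$ elements of each block, divide by
$n$, and prove vague convergence in distribution to a Poisson measure on a
cone. Their theorem concerns fixed $N$ and locates an element up to an error
$o(n)$. The closest quantitative result that we know is due to Barbour and
Tavar\'e \cite[Section 5.2]{BT10}. If the first $n$ integers are split into
$R$ classes and only the class of each element is recorded, then the blocks of
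size at most $N$ are Poisson up to an error $O(RN/n)$. This locates elements,
at a single time, up to any error much larger than $N$.

We determine how far the theorem of \cite{GI25} can be improved in range and
precision together. For $N=o(n^{2/3})$, the small blocks can be obtained from
the limit by rounding each coordinate to an adjacent integer. For
$n^{2/3}\ll N\ll n$, the threshold for the displacement is $N^{3/2}/n$, and no
change of the Poisson intensity lowers it. Since the CRP is sequential, it is
natural to ask that the rounding be sequential too. This restriction costs a
power of $n$, which we find for every fixed displacement $D\ge1$.

The two lower bounds have different causes. The first uses the negative
correlation between blocks competing for the same integers, much as the
variance deficit is used in \cite{BH84}. The second uses the fact that a short
exponential gap must be stretched by $\frac12$ on average to look geometric. A
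sequential rule cannot foresee a run of short gaps, so these stretches
accumulate until the permitted displacement is used up.

\section{Preliminaries and main results}

We write $[n]=\{1,\ldots,n\}$, and $a\ll b$ for $a/b\to0$. Limits are taken as
$n\to\infty$, and ``w.h.p.''\ means with probability tending to one. Constants
$C$ may depend on $\theta$ and, in Section \ref{sec:seq}, on $D$.

Following \cite{GI25}, let
\[
\Xi_1^{(N)}=\sum_{\{k_1<k_2<\ldots\}}\delta_{(k_1,\ldots,k_{N+1})},
\]
where the sum is over all blocks of the CRP. Let $\Xi^{(N)}$ be the Poisson
measure on $\mathbb X_N=\{0<x_1\le\ldots\le x_{N+1}\}$ with intensity
$\theta N!\,x_{N+1}^{-N-1}\,\dd x$. Theorem 2.1 of \cite{GI25} says that, for
fixed $N$, the measure $\Xi_1^{(N)}$ with coordinates divided by $n$ converges
to $\Xi^{(N)}$. Since $\Xi^{(N)}$ is scale-invariant, we compare the two
measures without scaling. A displacement $D$ below is $D/n$ in the units of
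\cite{GI25}.

Call an atom \emph{small} if its last coordinate exceeds $n$. In the CRP, the
small atoms are the blocks with at most $N$ elements at time $n$, including
the infinitely many blocks not yet born. Two point measures are
\emph{$D$-close} if their small atoms can be matched bijectively so that
corresponding coordinates differ by at most $D$. The matching is regarded as
part of a coupling.

\begin{theorem}\label{th:off}
Let $N=N_n=o(n)$ and $D=D_n\ge1$.
\begin{enumerate}[(i)]
\item If $N^{3/2}/(nD)\to0$, then $\Xi_1^{(N)}$ and $\Xi^{(N)}$ can be coupled
so that they are $D$-close w.h.p.
\item If $N^{3/2}/(nD)\to\infty$, then, for any Poisson measures $\Pi_n$ on
$\mathbb X_N$ with $\sigma$-finite intensities and any couplings, the
probability that $\Xi_1^{(N)}$ and $\Pi_n$ are $D$-close tends to zero.
\end{enumerate}
\end{theorem}

To define sequential rules, we describe both measures by \emph{rates}. In the
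CRP, the rates $p$ are the asymptotic frequencies of the blocks. They follow
the Poisson--Dirichlet law, with mean measure
$\theta p^{-1}(1-p)^{\theta-1}\,\dd p$. Given the rates, each integer
independently enters a block with probability equal to its rate \cite{P06}.

In the \emph{Poisson model}, the rates form a Poisson process on $(0,\infty)$
with intensity $\theta\,\dd p/p$. Given the rates, the blocks are independent
Poisson processes on $(0,\infty)$ with these rates. This is essentially the
Ewens case of the limiting scheme in \cite{GIR08}. Since
\[
\int_0^\infty p^{N+1}e^{-px_{N+1}}\,\frac{\theta\,\dd p}{p}
=\frac{\theta N!}{x_{N+1}^{N+1}},
\]
the marking and mapping theorems \cite[Chapter 5]{LP18} show that the first
$N+1$ points of the blocks form $\Xi^{(N)}$.

A \emph{sequential $D$-rounding with look-ahead $\Lambda$} assigns to each
point $x$ of each block of the Poisson model an integer within distance $D$ of
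$x$. This integer must be a measurable function of $x$, the rates, the
restrictions of all blocks to $(0,x+\Lambda]$, and an independent source of
randomness. The rule may depend on $n$ and $N$. Apply it to every coordinate
of every atom of $\Xi^{(N)}$. Let $\Delta_n$ be the total variation distance
between the law of the resulting small atoms and the law of the small atoms of
$\Xi_1^{(N)}$, both viewed as point measures.

\begin{theorem}\label{th:seq}
Let $N=N_n=o(n)$, fix $D\ge1$, and put
\[
\ell=\lfloor4D\rfloor-2,\qquad \gamma=\frac{2^{\ell+1}-1}{3\cdot2^\ell-1}.
\]
\begin{enumerate}[(i)]
\item If $N\ll n^\gamma$, there are sequential $D$-roundings with look-ahead
$1$ for which $\Delta_n\to0$.
\item If $N\gg n^\gamma$, then $\Delta_n\to1$ for all sequential $D$-roundings
with any fixed look-ahead.
\end{enumerate}
\end{theorem}

Thus $\gamma=\frac7{11}$ for $D\in[1,\frac54)$, $\gamma=\frac{15}{23}$ for
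$D\in[\frac54,\frac32)$, and so on. We do not treat the critical cases
$N^{3/2}\asymp nD$ and $N\asymp n^\gamma$.

\begin{remark}
For fixed $D<1$ and $\sqrt n\ll N\ll n$, the measures $\Xi_1^{(N)}$ and
$\Xi^{(N)}$ are w.h.p.\ not $D$-close under any coupling. Indeed, a Poisson
block with rate in $[\eps N/n,N/(2n)]$ w.h.p.\ gives a small atom with two
coordinates at distance less than $1-D$ from the same integer. Both would have
to be moved to that integer. Such a block exists with probability
$1-(2\eps)^\theta$. So $D=1$ is the least fixed displacement that allows
$N\gg\sqrt n$.
\end{remark}

We will need the following facts. The first is known; see \cite{ABT99}.

\begin{lemma}\label{lem:rates}
\begin{enumerate}[(i)]
\item The total variation distance between the sets of rates in $(0,\beta]$ of
the two models tends to zero as $\beta\to0$.
\item In both models, if $m\in\mathbb N$, $\beta\le1$ and $m\beta\ge2N$, the
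expected number of blocks with rate above $\beta$ and at most $N$ points in
$(0,m]$ is at most $C/(m\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The CRP rates are distributed as $\{1-V\}\cup V\mathcal R$, where
$V\sim\mathsf{Beta}(\theta,1)$ and $\mathcal R$ is an independent copy of the
rates. Replacing $V$ by a $\mathsf{Gamma}(\theta)$ variable turns
$V\mathcal R$ into a Poisson process with intensity $\theta e^{-p}\,\dd p/p$
\cite{P06}. On $(0,1]$, this process has a density, proportional to
$e^{-\sum p}$, with respect to the rates of the Poisson model. Hence
$V\mathcal R$ also has a density $F$. Its restriction to $(0,\beta]$ has
density $\E(F\mid\text{rates in }(0,\beta])$. This tends to $1$ in $L^1$ by
reverse martingale convergence and Kolmogorov's zero--one law. Finally,
$\P\{1-V\le\beta\}\to0$.

(ii) By Chebyshev's inequality, a block of rate $p>\beta$ has at most $N$ such
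points with probability at most $4/(mp)$. Integrate this against the mean
measure of the rates.
\end{proof}

For discrete laws, put $\He(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This quantity is
convex, subadditive over products, and satisfies $\dtv\le\sqrt\He$.

\section{Proof of Theorem \ref{th:off}}\label{sec:off}

We start with two lemmas on a single Poisson process. Let $0<q\le\frac12$, let
$L$ be a power of two, and let $x_1<\ldots<x_M$ be a Poisson process of rate
$q$ on $(\frac12,L+\frac12]$. A \emph{$D$-rounding} of it is a possibly
randomized choice of integers $k_j$ with $|k_j-x_j|\le D$. Its \emph{error} is
the total variation distance between $(k_1,\ldots,k_M)$ and the increasing
enumeration of the \emph{Bernoulli set}, which contains each element of $[L]$
independently with probability $q$. When a construction declares failure, we
count this as a separate outcome and round all points down.

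\begin{lemma}\label{lem:one}
There is a $1$-rounding with error at most $C(q+\sqrt{Lq^3})$.
\end{lemma}

\begin{proof}
Let $R$ be the largest power of two not exceeding $\min(L,1/q)$. Cut the
interval into $L/R\le1+2Lq$ windows of length $R$, to be treated
independently. It suffices to achieve $\He(P,Q)\le Cq^2$ in the first window,
where $P$ is the law of the Bernoulli subset of $[R]$ and $Q$ is the law of
the output.

Suppose that the window contains $m\ge1$ points. Let $d_0,\ldots,d_m$ be the
successive differences of
$0,\lfloor x_1\rfloor,\ldots,\lfloor x_m\rfloor,R$. We choose an index
$J\in\{0,\ldots,m\}$, round $x_1,\ldots,x_J$ down, and round the other points
up. The successive differences of $0,k_1,\ldots,k_m,R+1$ are then
$g_j=d_j+\one\{J=j\}$.

If at least two of the $d_j$ vanish, declare failure. If exactly one vanishes,
let $J$ be its index. Otherwise, choose a pair $\{i,j\}$ of distinct indices
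with probability proportional to $1/(d_id_j)$, and let $J$ be a uniform
element of the pair. In this last case, for $m\ge2$,
\[
\P\{J=j\mid d\}=\frac{b_j}{2(b_j+d_j)},\qquad
b_j=\frac{\sum_{i\ne j}1/d_i}{\sum_{i<l,\ i,l\ne j}1/(d_id_l)}.
\]
Note that $b_j$ does not depend on $d_j$.

A vector $d$ without zeros has probability $q^me^{-qR}$. A vector with exactly
one zero has half this probability, because either two points share a unit
cell or one point lies in a half-cell at an end of the window. Hence a set
$S\subset[R]$ of size $m\ge2$ with gap vector $g$ has probability
\[
Q(S)=q^me^{-qR}\rho(S),\qquad
\rho(S)=\sum_{j=0}^m\frac{b_j}{2(b_j+g_j-1)},
\]
with $b_j$ computed from $g$. The formula covers $g_j=1$, when the $j$th term
is $\frac12$. For $m\le1$ the first equality holds with $\rho=1$.

Let $g_{(3)}$ be the third smallest gap. If $z_1\ge\ldots\ge z_m$ are the
numbers $1/g_i$, $i\ne j$, then $\sum_{i<l}z_iz_l\le mz_2\sum_iz_i$. So
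$b_j\ge1/(mz_2)$, and $b_j+g_j\ge g_{(3)}/m$. Since
$\sum_jb_j/(2(b_j+g_j))=1$, we get
\[
0\le\rho(S)-1\le\sum_{j=0}^m\frac1{2(b_j+g_j)}\le\frac{m^2}{g_{(3)}}.
\]
For $m\ge3$, at most $\binom{m+1}3\,3u^2R^{m-3}/(m-3)!$ sets have
$g_{(3)}=u$. For $m=2$, we have $g_{(3)}\ge R/3$. As $qR\le1$, it follows that
\[
\sum_Sq^{|S|}(\rho(S)-1)^2
\le Cq^2\sum_{m\ge2}\frac{m^8(qR)^{m-2}}{(m-2)!}\le Cq^2 .
\]
Similarly, $P(S)=q^me^{-qR}\rho'(S)$, where $\rho'(S)=e^{qR}(1-q)^{R-m}$
satisfies $|\rho'(S)-1|\le Cq(1+m)2^m$. Thus
$\sum_Sq^{|S|}(\rho'(S)-1)^2\le Cq^2$.

Finally, failure requires two points in the end half-cells, or one such point
and a pair in a cell, or a triple in a cell, or two pairs. Its probability is
at most $C(q^2+Rq^3+R^2q^4)\le Cq^2$. These three estimates give
$\He(P,Q)\le Cq^2$.
\end{proof}

The next proof uses a dyadic subdivision, as is customary since \cite{KMT75},
to find a path of small energy near a random walk. For Brownian motion, the
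minimal energy was studied in \cite{LS15}.

\begin{lemma}\label{lem:D}
For every $D\ge1$, there is a $D$-rounding with error at most
$C(q+\sqrt{Lq^3}/D)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:one}, we may assume $D\ge11$. Put $h=(D-3)/4\ge2$. Shift the
points to $(0,L]$, and declare failure if $M>L/2$. Otherwise take the points
in uniformly random order, so that they are independent and uniform, and send
them one by one to free sites of $[L]$. At the end we sort the images, which
does not increase the largest displacement.

\emph{One insertion.} Let $S$ be the occupied set, $\sigma=|S|/L\le\frac12$,
and $W(t)=|S\cap[1,t]|-\sigma t$ for integer $t$. For $I=(a,b]$, put
\[
W_I=W(b)-W(a),\qquad V_I=\max_{a\le t\le b}|W(t)-W(a)|.
\]
Starting from $(0,L]$, halve every interval with $V_I>h$. This ends in a
partition $\mathcal I$, since $V_I\le1$ for unit intervals. Let the next point
$x$ fall in $I=(a,b]\in\mathcal I$, which has $f_I=(1-\sigma)|I|-W_I$ free
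sites. If $f_I=0$, declare failure. Otherwise send $x$ to the free site
$k\in I$ of rank $\lceil f_I(x-a)/|I|\rceil$. This rank is within $h$ of
$(1-\sigma)(k-a)$ and within $h+1$ of $(1-\sigma)(x-a)$. So $|k-x|\le4h+2$,
and the displacement, including the shift, is at most $D$.

The law $Q_S$ of the new site gives mass $|I|/(Lf_I)$ to each free site of
$I$. Let $P_S$ be the uniform law on all free sites. Bounding relative entropy
by the $\chi^2$-divergence gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_S\|Q_S)\le
\sum_{I\in\mathcal I}\frac L{|I|}
\Bigl(\frac{f_I}{(1-\sigma)L}-\frac{|I|}L\Bigr)^2
\le\frac4L\sum_{I\in\mathcal I}\frac{W_I^2}{|I|}.
\end{equation}

\emph{The average cost.} Now let $S$ be uniform among the sets of its size.
For a dyadic interval $J$ and $\mu=\sigma|J|$, we claim that
\begin{equation}\label{eq:six}
\E\bigl[V_J^6\,\one\{V_J>h\}\bigr]\le C\mu^3.
\end{equation}
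If $\mu\le1$, then $V_J>h$ implies $|S\cap J|\ge\max(3,V_J)$, and we use
$\P\{|S\cap J|\ge j\}\le\mu^j/j!$. Let $\mu>1$ and $|J|\le L/2$. By
exchangeability, assume $J=(0,|J|]$. Doob's inequality for the martingale
$W(t)/(L-t)$ gives $\E V_J^6\le C\,\E W_J^6$. A convex function of a
hypergeometric variable has mean at most that for the corresponding binomial
variable \cite[Theorem 4]{H63}, so $\E W_J^6\le C\mu^3$. For $J=(0,L]$ and
$\mu>1$, apply this bound to both halves.

The whole interval has $W_I=0$. Any other dyadic $I$ belongs to $\mathcal I$
only if its parent $J$ has $V_J>h$. Moreover, $|W_I|\le2V_J$ and
$\E W_I^2\le\sigma|I|$. By \eqref{eq:six}, the mean of \eqref{eq:KL} is
therefore at most
\[
C\sum_{u\in\{1,2,4,\ldots\}}u^{-2}
\min\bigl(\sigma u,(\sigma u)^3h^{-4}\bigr)\le C\sigma^2/h^2 .
\]

Given $M=m\le L/2$, the chain rule now bounds the relative entropy of sampling
without replacement, with respect to our output, by $Cm^2(m-1)/(Lh)^2$. The
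mean of this bound over $M$ is at most $C(Lq^3+q^2)/h^2$. Also
$\P\{M>L/2\}\le2q$ and $\dtv(\mathsf{Pois}(Lq),\mathsf{Bin}(L,q))\le q$
\cite{BH84}. The inequalities of Pinsker and Jensen complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:off}(i)]
Replacing $D$ by $\min(D,\sqrt n)$, we may assume $D=o(n)$. Put $q=N/n$ and
$\beta_s=Kq2^{-s/2}$, $s\ge0$, where $K\to\infty$ sufficiently slowly. Take a
power of two $L\in[n,2n)$, and let $m_0=0$ and $m_s=2^{s-1}L$ for $s\ge1$.
\emph{Epoch} $s$ is the interval $(m_s+\frac12,m_{s+1}+\frac12]$. A block is
\emph{active} in it if its rate is at most $\beta_s$. Let $q_s$ be the sum of
the active rates in the Poisson model. The law of $q_s/\beta_s$ depends only
on $\theta$ and has all moments. By Lemma \ref{lem:rates}(i), we can couple
the rates so that, w.h.p., those in $(0,\beta_0]$ coincide and
$q_0\le\frac12$. Condition on such rates.

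In epoch $s$, the active blocks of the Poisson model form a Poisson process of
rate $q_s$. Its points carry i.i.d.\ marks naming their blocks, with
probabilities $p/q_s$. Round the unmarked process by Lemma \ref{lem:D}, and
couple the output maximally with a Bernoulli set. Give this set the same
sequence of marks. Assign the other integers of the epoch independently to the
inactive CRP blocks, with probabilities $p/(1-q_s)$. Doing this independently
in all epochs produces a CRP. The probability that the output differs from the
Bernoulli set in some epoch is at most
\begin{equation}\label{eq:epochs}
C\sum_{s\ge0}\Bigl(\beta_s+\frac{(2^sn\beta_s^3)^{1/2}}D\Bigr)
\le C\Bigl(Kq+\frac{(KN)^{3/2}}{nD}\Bigr)\to0 .
\end{equation}

The following also hold w.h.p.
\begin{enumerate}[(a)]
\item In both models, each block of rate above $\beta_0$ has more than $N$
points in $(0,n]$.
\item For all $s\ge1$, each Poisson block of rate above $\beta_s$ has more
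than $N$ points in $(0,m_s]$.
\item No Poisson block of rate at most $\beta_0$ has a point in $(0,\frac12]$.
\item No atom of $\Xi^{(N)}$ has $|x_{N+1}-n|\le D$.
\end{enumerate}
Indeed, by Lemma \ref{lem:rates}(ii), (a) and (b) fail with probability at
most $C\sum_s2^{-s/2}/(KN)$. The expected numbers of exceptions in (c) and (d)
are at most $\theta\beta_0$ and $\theta\log\frac{n+D}{n-D}$.

By (b) and (c), a Poisson block of rate at most $\beta_0$ receives its first
$N+1$ points while it is active. Their images are therefore the first $N+1$
elements of the corresponding CRP block. By (a) and (d), this matches the
small atoms bijectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:off}(ii)]
Suppose that, along a subsequence, the event $E$ of being $D$-close has
probability at least $\delta>0$. Put $q=N/n$, and note that $N\to\infty$.

\emph{Reduction to independent copies.} Colour the atoms of $\Pi_n$ by fair
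coins independent of the coupling. The colour classes $\Pi^1,\Pi^2$ are
independent. For $i=1,2$, use fresh randomness to sample a partition
$\mathcal P^i$ from the conditional law of the original CRP $\mathcal P$ given
$\Pi^i$. Then $\mathcal P^1$ and $\mathcal P^2$ are independent CRPs. Let
$E_i$ be the event that each small atom of $\Pi^i$ is within $D$, in every
coordinate, of some small atom of $\mathcal P^i$. Then
$f_i=\P(E_i\mid\Pi^i)\ge\P(E\mid\Pi^i)$, so
$\P(E\cap\{f_i<\delta/4\})\le\delta/4$. Consequently,
\[
\P(E\cap E_1\cap E_2)=\E[\one_Ef_1f_2]\ge\delta^3/32 .
\]

By Lemma \ref{lem:rates}(i), the number of blocks of $\mathcal P$ with rates
in $[\eps q,q/2]$ is asymptotically Poisson with mean
$\theta\log\frac1{2\eps}$. W.h.p.\ they all give small atoms. The probability
that $E$ holds but their partners do not show both colours is thus at most
$2(2\eps)^{\theta/2}+o(1)$. Fix $\eps$ with
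$2(2\eps)^{\theta/2}<\delta^3/64$. By Lemma \ref{lem:rates}(ii), w.h.p.\ no
block of $\mathcal P^1$ or $\mathcal P^2$ with rate above $2q$ gives a small
atom. Hence the following event has probability bounded away from zero:
\begin{itemize}
\item[$(*)$] there are distinct $B,B'\in\mathcal P$ with rates in
$[\eps q,q/2]$, and $B_1\in\mathcal P^1$, $B_2\in\mathcal P^2$ with rates at
most $2q$, such that all four atoms are small and those of $B,B'$ are within
$2D$ of those of $B_1,B_2$, respectively.
\end{itemize}

\emph{A correlation statistic.} Since $nq^3\gg D^2$, we can choose an integer
$h$ with $D^2/q\ll h\ll nq^2$. Consider the windows $(2(w-1)h,2wh]$ for
$1\le w\le M=\lfloor n/(4h)\rfloor$. Let $A_w(B)$ be the number of elements of
$B$ in the left half of window $w$ minus the number in its right half. Let
$F_w(B)$ be the number of elements within $2D$ of its ends or its midpoint.
Put
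\[
T(B,B')=\sum_wA_w(B)A_w(B'),\quad
U(B,B')=\sum_w\bigl(F_w(B)|A_w(B')|+F_w(B')|A_w(B)|\bigr).
\]
A small atom lists all elements of its block up to $n$. On $(*)$, therefore,
$|A_w(B)-A_w(B_1)|\le2F_w(B)$ and $|A_w(B')-A_w(B_2)|\le2F_w(B_2)$. Replacing
first $B$ and then $B'$, we obtain
\begin{equation}\label{eq:TU}
|T(B,B')-T(B_1,B_2)|\le2U(B,B')+2U(B_1,B_2).
\end{equation}

Condition on the rates, so that the windows are independent. Let $B\ne B'$ be
blocks of $\mathcal P$ with rates $p,p'\in[\eps q,q/2]$. Since $hq\to\infty$,
the fourth moments of $A_w(B)$ and $A_w(B')$ are at most $C(hq)^2$. Also
$\E(A_w(B')^2\mid u\in B)\le Chq$ for each integer $u\ge1$. Hence
\[
\E T=-2hMpp',\qquad \operatorname{Var}T\le CM(hq)^2=o\bigl((nq^2)^2\bigr),
\qquad \E U\le CMDq\sqrt{hq}=o(nq^2).
\]
The number of these pairs is tight. So w.h.p.\ all of them have
$T\le-\eps^2nq^2/4$, and their largest $U$ is $o_{\P}(nq^2)$.

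For $B_1\in\mathcal P^1$ and $B_2\in\mathcal P^2$ with rates $p,p'$,
independence gives
\[
\E T^2\le4Mh^2pp',\qquad \E U\le CMD\sqrt h\,(p\sqrt{p'}+p'\sqrt p).
\]
Integrating against the mean measures of the rates over $p,p'\le2q$ gives
$CM(hq)^2$ and $CMDq\sqrt{hq}$ again. So the largest $|T|$ and $U$ over all
such pairs are $o_{\P}(nq^2)$. By \eqref{eq:TU}, the probability of $(*)$
tends to zero, a contradiction.
\end{proof}

\section{Proof of Theorem \ref{th:seq}}\label{sec:seq}

For $q=N/n$, we have $nq^{3-2^{-\ell}}=(N/n^\gamma)^{3-2^{-\ell}}$. This
quantity tends to zero in part (i) and to infinity in part (ii).

\subsection{A sequential rule}

We first prove a simple version of the Hellinger process bound of
\cite{KLS86}.

\begin{lemma}\label{lem:hell}
Let $P,Q$ be laws of sequences of a fixed finite length in a countable set,
with transition kernels $P_u,Q_u$. Let $\Sigma$ be the sum of
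$\He(P_u(\cdot\mid\mathrm{past}),Q_u(\cdot\mid\mathrm{past}))$ along the
sequence. Then $\dtv(P,Q)\le3(\E_P\Sigma)^{1/3}$.
\end{lemma}

\begin{proof}
For $\delta\in(0,1]$, let $P'$ use $Q_u$ while the first $u$ terms of $\Sigma$
sum to at most $\delta$, and $P_u$ afterwards. Induction on the length, using
$(1-a)(1-b)\ge1-a-b$, gives $\sum\sqrt{PP'}\ge1-\delta/2$. Thus
$\dtv(P,P')\le\sqrt\delta$. The laws $P'$ and $Q$ agree on
$\{\Sigma\le\delta\}$, so
$\dtv(P',Q)\le P'\{\Sigma>\delta\}\le\sqrt\delta+\E_P\Sigma/\delta$. If
$0<\E_P\Sigma\le1$, take $\delta=(\E_P\Sigma)^{2/3}$. The other cases are
immediate.
\end{proof}

\begin{lemma}\label{lem:seq}
Let $\ell\ge2$ be an integer and $D=(\ell+2)/4$. In the setting of Lemma
\ref{lem:one}, there is a $D$-rounding with error at most
$C(q+Lq^{3-2^{-\ell}})^{1/3}$ in which the image of $x$ depends only on the
points up to $x+1$ and on independent randomness.
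\end{lemma}

\begin{proof}
Extend the Poisson process and the Bernoulli set to the half-line. Put
$r=q^{2^{-\ell}}$ and $R_\lambda=r^{2^\lambda}/q$ for $0\le\lambda\le\ell$.
Then $1/q\ge R_0\ge\ldots\ge R_\ell=1$, and
\begin{equation}\label{eq:balance}
\frac q{R_\lambda}\prod_{l<\lambda}(qR_l)=\frac{q^2}r
\quad(0\le\lambda\le\ell),\qquad
\frac1{R_{i-1}^2}\prod_{l<i}(qR_l)=\frac{q^2}r\quad(1\le i\le\ell).
\end{equation}
Let $a_\lambda(t)=\cos^2\bigl(\frac\pi2\min(t/R_\lambda,1)\bigr)$ for
$\lambda<\ell$, and $a_\ell=0$. The first point gets \emph{level} $0$. If a
point has level $\lambda$ and the next one is at distance $t$, the latter gets
level $\lambda+1$ with probability $a_\lambda(t)$, and level $0$ otherwise. A
\emph{cluster} is a maximal run of points with levels $0,1,\ldots,i$. We split
the Bernoulli set into clusters in the same way.

\emph{Rounding a cluster.} For a cluster $x_0<\ldots<x_i$, let $u_j$ be the
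integer nearest to $y_j=x_j+j/2-\ell/4$. Since $y_{j+1}-y_j>\frac12$, no three
of the $u_j$ coincide. Set $k_j=u_j$, except at ties. If $u_0=u_1$, set
$k_1=u_1+1$. If $u_j=u_{j+1}$ with $j\ge1$, set $k_j=u_j-1$.

Clearly $|u_j-x_j|\le D$. At a tie of the first kind,
$k_1-x_1\le u_0-x_0+1\le\frac32-\frac\ell4\le D$. At a tie of the second kind,
$k_j-x_j\ge u_{j+1}-x_{j+1}-1\ge-D$. So all displacements are at most $D$. A
tie requires $x_{j+1}-x_j<\frac12$, which gives the required look-ahead.

This map has the following property. \emph{If $k_0<\ldots<k_i$ has at most one
gap equal to $1$, its preimage has Lebesgue measure $1$.} Indeed, every tie
produces a gap equal to $1$. If there is no such gap, the preimage in the
variables $y$ is a unit cube. If there is one, at $(j,j+1)$, the constraint
$y_{j+1}-y_j>\frac12$ leaves volume $\frac78$ of this cube. The tie at
$(j,j+1)$ supplies the remaining $\frac18$.

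\emph{Comparing one cluster.} Condition on the preceding Poisson clusters. Let
their last point be $x_*$, with level $\lambda$ and image $k_*$. For the first
cluster, take $x_*=\frac12$, $k_*=0$ and $\lambda=\ell$. Let $t_0,\ldots,t_i$
be the gaps of $x_*,x_0,\ldots,x_i$, let $g_0,\ldots,g_i$ be those of
$k_*,k_0,\ldots,k_i$, and put $G=\sum g_j$. Define
\[
\psi(t)=\Bigl((1-a_\lambda(t_0))\prod_{j=1}^ia_{j-1}(t_j)\Bigr)^{1/2}.
\]
Let $Z_l$ and $Z_l'$ be the means of $1-a_l$ under the exponential and
geometric laws with parameter $q$. Both are at least $\frac14$, since
$qR_l\le1$. They differ by at most $Cq$, since $a_l$ is monotone and the two
distribution functions differ by at most $Cq$. The next Poisson cluster has
density $f$, and the Bernoulli cluster following $(k_*,\lambda)$ has law $f'$,
where
\[
f(x)=\frac{Z_i}{Z_\lambda}\,q^{i+1}e^{-q\sum t_j}\psi(t)^2,\qquad
f'(k)=\frac{Z'_i}{Z'_\lambda}\,q^{i+1}(1-q)^{G-i-1}\psi(g)^2 .
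\]

Call $k$ \emph{good} if it is strictly increasing, $g_0>2D$, and at most one
of $g_1,\ldots,g_i$ equals $1$. The image of $x$ is good if $t_0>4D$ and at
most one of $t_1,\ldots,t_i$ is at most $2D+1$. Since
$1-a_\lambda\le CR_\lambda^{-2}$ on $[0,4D]$, both the image of $f$ and $f'$
give mass at most $C(q/R_\lambda+q^2)$ to tuples that are not good.

The mass of a good $k$ under the image of $f$ is the average of $f$ over the
preimage of $k$. There $t_0>0$ and $|t_j-g_j|\le2D$. The functions
$\sqrt{a_l}$ and $\sqrt{1-a_l}$ are $C/R_l$-Lipschitz and constant beyond
$R_l$. Hence
\[
|\psi(t)-\psi(g)|\le\frac C{R_\lambda}\one\{g_0\le R_\lambda+2D\}
+\frac C{R_{i-1}}\prod_{j=1}^i\one\{g_j\le R_{j-1}+2D\},
\]
with the second term absent when $i=0$. Since
$0\le e^{-qG/2}-(1-q)^{G/2}\le Cq^2Ge^{-qG/2}$, we also have
\[
\bigl|\sqrt{f(x)}-\sqrt{f'(k)}\bigr|
\le Cq^{(i+1)/2}e^{-qG/4}\bigl(q+|\psi(t)-\psi(g)|\bigr).
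\]
Square, sum over $k$ and $i$, and use the second identity in
\eqref{eq:balance}. The result is
\begin{equation}\label{eq:step}
\He(\text{image of }f,\ f')\le C(q^2/r+q/R_\lambda).
\end{equation}
The preceding rounded clusters determine $k_*$ and $\lambda$. By convexity,
\eqref{eq:step} remains valid when we condition only on them.

\emph{Summation.} Stop both sequences of integer clusters as soon as an
element exceeds $L$, or the sequence becomes impossible for the Bernoulli set.
Pad them to length $L+1$ with a dummy symbol. After a past that is impossible
for the rounded process, define its kernel to be the Bernoulli one. The
expected number of Bernoulli points of level $\lambda$ in $[L]$ is at most
$Lq\prod_{l<\lambda}(qR_l)$. By \eqref{eq:step} and the first identity in
\eqref{eq:balance}, Lemma \ref{lem:hell} applies with $P$ the Bernoulli law
and $\E_P\Sigma\le C(q+Lq^3/r)$.

Except with probability $Cq$, no Poisson point lies within $D+1$ of
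$L+\frac12$. In that case the extension does not affect the images of the
original points. If, moreover, the stopped sequences agree, these images are
exactly the Bernoulli points in $[L]$, in increasing order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:seq}(i)]
Repeat the proof of Theorem \ref{th:off}(i), using Lemma \ref{lem:seq} in each
epoch. This is permitted since $(\ell+2)/4\le D$. Round all remaining points
to the nearest integer. The resulting rule is sequential with look-ahead $1$.
The bound \eqref{eq:epochs} becomes
\[
C\sum_{s\ge0}\bigl(\beta_s+2^sn\beta_s^{3-2^{-\ell}}\bigr)^{1/3}
\le C\bigl(Kq+K^3nq^{3-2^{-\ell}}\bigr)^{1/3},
\]
which tends to zero if $K$ grows slowly enough. Together with (a)--(d), this
shows that the small atoms of the rounded measure coincide w.h.p.\ with those
of the coupled CRP.
\end{proof}

\subsection{The lower bound}

Let $q=N/n$ and fix the look-ahead $\Lambda$. The assumption of part (ii)
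means that $q^{2^{-\ell}}\ll Nq^2$. Choose $r$ with
$q^{2^{-\ell}}\ll r\ll\min(1,Nq^2)$, and now put
\[
R_i=\lfloor r^{2^i}/q\rfloor\quad(0\le i\le\ell),\qquad
\nu_i=\nu_i(p)=N\prod_{l<i}(pR_l)\quad(0\le i\le\ell+1).
\]
For $p\asymp q$ we have $R_i^2/\nu_{i+1}\asymp r/(Nq^2)$. Hence
\begin{equation}\label{eq:scales}
R_i\to\infty,\qquad pR_i\to0,\qquad R_i^2\ll\nu_{i+1}\le N .
\end{equation}

For $k\in\mathbb Z^{N+1}$, let $g_j=k_{j+1}-k_j$. Define
\[
I^i_j(g)=\prod_{l<i}\one\{g_{j-i+l}\le R_l\},\qquad
S_i(k,p)=\sum_{j=i+1}^NI^i_j(g)\bigl((R_i-g_j)_+-\mu_i(p)\bigr),
\]
where $\mu_i(p)=\E(R_i-G_p)_+$ and $G_p\ge1$ is geometric with parameter $p$.
Thus $I^i_j$ marks the points preceded by $i$ gaps below successively smaller
thresholds. With $\hat p=N/(k_{N+1}-k_1)$, our test statistic is
\[
Y(k)=\sum_{i=0}^\ell\frac{S_i(k,\hat p)}{\nu_{i+1}(\hat p)} .
\]
Set $Y=0$ if $k_{N+1}-k_1<N$. Finally, put $\eta=(\ell+3)/2-2D$, which is
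positive by the definition of $\ell$.

\begin{lemma}\label{lem:test}
Fix $\eps>0$. Condition on all rates and consider a block of rate
$p\in[\eps q,q/\eps]$. Uniformly in the rates,
\begin{enumerate}[(i)]
\item its atom $k$ in the CRP satisfies $Y(k)=o_{\P}(1)$;
\item in the Poisson model, the image $k$ of its atom under any sequential
$D$-rounding with look-ahead $\Lambda$ satisfies $Y(k)\ge\eta-o_{\P}(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $\hat p/p=1+O_{\P}(N^{-1/2})$ and
$\sum_jI^i_j(g)=O_{\P}(\nu_i)$. The function
$\mu_i(p)=\sum_{u=1}^{R_i-1}(1-(1-p)^u)$ is $R_i^2$-Lipschitz. So replacing
$\hat p$ by $p$ changes $S_i$ by
$O_{\P}(\nu_{i+1}R_i/\sqrt N)=o_{\P}(\nu_{i+1})$, and changes $\nu_{i+1}$ by a
factor $1+o_{\P}(1)$. It therefore suffices to study the ratios
$S_i(k,p)/\nu_{i+1}$, which will be seen to be tight.

(i) The gaps are independent copies of $G_p$. Thus $S_i$ is a sum of
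martingale differences with variance at most
$R_i^2\nu_{i+1}=o(\nu_{i+1}^2)$.

(ii) Let $x_1<x_2<\ldots$ be the points of the block, $t_j=x_{j+1}-x_j$, and
$s_j=k_j-x_j$. Then $g_j=t_j+s_{j+1}-s_j$. Consider the mean displacements
\[
\sigma_i=\frac1{\nu_i}\sum_{j=i+1}^NI^i_j(t)\,s_j,\qquad0\le i\le\ell+1 .
\]
We will show that
\begin{equation}\label{eq:flux}
S_i/\nu_{i+1}=\tfrac12+\sigma_i-\sigma_{i+1}+o_{\P}(1),\qquad0\le i\le\ell .
\end{equation}

Let $\mathcal G_j$ be generated by the rates, the other blocks, the auxiliary
randomness, and $x_1,\ldots,x_j$. Given $\mathcal G_j$, the gap $t_j$ is
exponential with parameter $p$. On $\{t_j>\Lambda\}$, the images
$k_1,\ldots,k_j$ equal those that the rule would produce if the block had no
point in $(x_j,x_j+\Lambda]$. The latter images are $\mathcal G_j$-measurable
and a.s.\ within $D$ of $x_1,\ldots,x_j$. Fix $i$, and let $\tilde s_j$ and
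$\tilde I_j$ be the values of $s_j$ and $I^i_j(g)$ computed from them. This is
the only use of sequentiality.

Let $I_j^\pm$ be defined like $I^i_j(t)$, with thresholds $R_l\pm2D$. Each of
$I^i_j(t)$, $I^i_j(g)$ and $\tilde I_j$ lies between $I_j^-$ and $I_j^+$. By
\eqref{eq:scales},
\begin{equation}\label{eq:pm}
\E\sum_jI_j^+=O(\nu_i),\qquad\E\sum_j(I_j^+-I_j^-)=o(\nu_i).
\end{equation}
If $\xi_j$ is $\mathcal G_{j+1}$-measurable and
$|\xi_j|\le CR_iI_j^+\one\{t_j\le R_i\}$, the variance bound used in (i) gives
\begin{equation}\label{eq:mart}
\sum_j\xi_j=\sum_j\E(\xi_j\mid\mathcal G_j)+o_{\P}(\nu_{i+1}).
\end{equation}
Taking $\xi_j=I^i_j(t)\one\{t_j\le R_i\}=I^{i+1}_{j+1}(t)$, we find by
induction that $\sum_jI^i_j(t)=(1+o_{\P}(1))\nu_i$ for all $i\le\ell+1$. Here
and below, single end terms are negligible because $\nu_i\to\infty$.

Split $S_i=S'+S''$, where
\[
S'=\sum_jI^i_j(g)\bigl((R_i-t_j)_+-\mu_i\bigr),\qquad
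S''=\sum_jI^i_j(g)\bigl((R_i-g_j)_+-(R_i-t_j)_+\bigr).
\]
Replacing $I^i_j(g)$ by $\tilde I_j$ changes $S'$ by at most
$R_i\sum_j(I_j^+-I_j^-)\one\{t_j\le\Lambda\}$. By \eqref{eq:pm}, this has mean
$o(\nu_{i+1})$. Write $G_p=\lceil t'\rceil$, where $t'$ is exponential with
parameter $-\log(1-p)=p+O(p^2)$. Then
\[
\E(R_i-t_j)_+-\mu_i
=\E\bigl[(\lceil t'\rceil-t')\one\{t'\le R_i\}\bigr]+O(p^2R_i^2)
=(\tfrac12+o(1))pR_i .
\]
Now \eqref{eq:mart}, with $\xi_j=\tilde I_j(R_i-t_j)_+$, gives
$S'=(\frac12+o_{\P}(1))\nu_{i+1}$.

The summands of $S''$ are bounded by $2D$ and vanish if $t_j>R_i+2D$. By
\eqref{eq:pm}, we may replace $I^i_j(g)$ by $I^i_j(t)$ and disregard the
indices with $|t_j-R_i|\le2D$, at a cost $o_{\P}(\nu_{i+1})$. Hence
\[
S''=\sum_jI^i_j(t)\one\{t_j\le R_i\}\,s_j-\nu_{i+1}\sigma_{i+1}
+o_{\P}(\nu_{i+1}).
\]
In the remaining sum, replace $s_j$ by $\tilde s_j$, apply \eqref{eq:mart},
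and replace $\tilde s_j$ by $s_j$ again. Each replacement costs
$O_{\P}(p\nu_i)=o_{\P}(\nu_{i+1})$. Since $\P\{t_j\le R_i\}\sim pR_i$, the sum
equals $(\sigma_i+o_{\P}(1))\nu_{i+1}$. This proves \eqref{eq:flux}.

It remains to use the fact that $k_j$ is an integer. With
$\langle\cdot\rangle$ denoting the fractional part,
\[
-D+\langle D-x_j\rangle\le s_j\le D-\langle D+x_j\rangle .
\]
We have $\E(\langle D-x_{j+1}\rangle\mid\mathcal G_j)=\frac12+O(p)$, so the
law of large numbers for bounded martingale differences gives
$\sigma_0\ge-D+\frac12-o_{\P}(1)$. Similarly,
\[
\E\bigl(\langle D+x_{j+1}\rangle\one\{t_j\le R_\ell\}\mid\mathcal G_j\bigr)
=(\tfrac12+o(1))pR_\ell
\]
uniformly, so \eqref{eq:mart} gives $\sigma_{\ell+1}\le D-\frac12+o_{\P}(1)$.
Summing \eqref{eq:flux}, we conclude that
\[
Y\ge\frac{\ell+1}2-(2D-1)-o_{\P}(1)=\eta-o_{\P}(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:seq}(ii)]
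Fix $K>4$. Let $\mathcal A$ be the set of point measures having an atom $k$
with $n<k_{N+1}\le Kn$ and $Y(k)<\eta/2$.

By Lemma \ref{lem:rates}(i), the CRP has a block of rate $p\in[2q/K,q/2]$ with
probability tending to $1-(4/K)^\theta$. For this block,
$k_{N+1}=(1+o_{\P}(1))N/p$, which lies in $(n,Kn]$ w.h.p. By Lemma
\ref{lem:test}(i), $\Xi_1^{(N)}\in\mathcal A$ with probability at least
$1-(4/K)^\theta-o(1)$.

In the Poisson model, only blocks with $n-D<x_{N+1}\le Kn+D$ can produce such
an atom. By Lemma \ref{lem:rates}(ii), w.h.p.\ none of them has rate above
$3q$. By Chebyshev's inequality, a block of rate $p<q/(2K)$ has
$x_{N+1}\le Kn+D$ with probability at most $CpKn/N^2$. Integrating against
$\theta\,\dd p/p$ gives $O(1/N)$, so w.h.p.\ there is no such block either.
The number of rates in $[q/(2K),3q]$ has bounded mean. By Lemma
\ref{lem:test}(ii), w.h.p.\ all the corresponding rounded atoms have
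$Y\ge\eta/2$. Thus the rounded measure lies in $\mathcal A$ with probability
$o(1)$.

We obtain $\liminf\Delta_n\ge1-(4/K)^\theta$. Letting $K\to\infty$ finishes
the proof.
\end{proof}

\end{document}
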